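\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\begin{document}

\title{Event Complexity of Optimal Output Consensus with Continuous Triggers and Real-valued Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many communication events linear agents need, in the worst case, to agree on the minimizer of a sum of scalar strongly convex costs over a strongly connected digraph. The controllers are deterministic. Each event carries a fixed number of exact real values and an exact time, and local computation and actuation are unrestricted. We require that triggering functions and messages depend continuously on the local cost, and that an event may be postponed until its threshold is exceeded. With bounded second derivatives, accuracy $\eps$ takes $\Theta(\ln(1/\eps))$ events, so a uniform positive inter-event time permits at best exponential worst-case convergence. If a derivative of order $r+1\geq 3$ is also bounded and the messages are long enough, it takes $(\nu+o(1))\log_r\ln(1/\eps)$ events, where $\nu$ is a combinatorial constant of the digraph. No Zeno-free controller of this class reaches the exact optimum for all smooth costs in a prescribed time or, given three or more agents, in finite time.
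\end{abstract}

\section{Introduction}

In optimal output consensus, a group of dynamic agents must bring their outputs to the minimizer of a sum of privately known costs \cite{yang,embedded}. If neighbors communicate continuously, the minimizer can be generated at any exponential rate \cite{tang}, and even in finite time \cite{lin}.

A digital network allows only isolated broadcasts, and event-triggered designs try to make them rare \cite{nowzari,kia}. Tang, Liu, Li, and Zhu \cite{tang} gave such a design for heterogeneous linear agents, with separate events for communication and actuation. They proved exponential convergence with a positive minimum inter-event time. Results of this kind show that a certain number of events is sufficient. They leave open how many are necessary, whether a better trigger could converge faster than exponentially, and whether finite-time convergence can survive without Zeno behavior.

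Known lower bounds do not settle these questions. Those in \cite{tsitsiklis,assadi,ghadiri} count bits, whereas an event in \cite{tang,kia} carries exact real numbers, and its timing carries further information \cite{khojasteh}. Those in \cite{arjevani,scaman} need a high dimension and confine the iterates to certain linear spans, which is no restriction for a scalar output. The optimality of bisection \cite{sikorski} concerns linear measurements of one function. The closest model is that of Abelson \cite{abelson}, with smooth real-valued messages. In it, Luo and Tsitsiklis \cite{luo} showed that two processors need a number of messages proportional to the degree to find an exact root of a shared polynomial. That result does not address approximation, timing, or networks. Moreover, continuous messages are surprisingly powerful: about $\log_2 d$ adaptive ones recover a vector in $\R^d$ to any accuracy \cite{krieg}.

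We therefore study a class of deterministic controllers in which each agent knows its whole cost and may process the exact times and contents of past events in any way. Triggers and messages must be continuous in the local cost, and the guarantees must hold when an event is postponed without exceeding its threshold. The class contains the controller of \cite{tang}.

Our lower bounds hide the minimizer in a tree of nested intervals, in the spirit of round elimination \cite{miltersen,assadi}. Since real messages cannot be counted, we measure the remaining uncertainty by cup products, using a fiber lemma of Lusternik--Schnirelmann type (cf.\ \cite{karasev}). We combine it with a density argument that handles silence and partial knowledge in the network. Progress is measured by a variant of the information level of Varghese and Lynch \cite{varghese}. The matching controllers use the embedded structure of \cite{embedded,tang} and aggregate Taylor models, as incremental Newton methods do \cite{rodomanov}.

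For this class and for scalar strongly convex costs, there are two main contributions.
\begin{itemize}
\item We find the worst-case number of events needed for accuracy $\eps$. Under two-sided curvature bounds as in \cite{tang}, its order is $\ln(1/\eps)$. With one more derivative bound and long enough messages, its order is $\ln\ln(1/\eps)$, and we identify the leading constant for every strongly connected digraph.
\item We prove that exact convergence in a prescribed time, for all smooth costs, forces Zeno behavior. With at least three agents, so does convergence in a finite time that depends on the costs.
\end{itemize}

Section \ref{sec:form} defines the problem and the controllers. Section \ref{sec:main} contains the results, Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes. The lemmas are proved in the Appendix.

{\sl Notations}: We write $\nabla f$, $\nabla^2f$, and $f^{(q)}$ for derivatives of $f\colon\R\to\R$, and $\|\cdot\|_\infty$ for the supremum norm. The infimum of the empty set is $\infty$. Cohomology is singular with coefficients in $\mathbb{Z}_2$.

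\section{Problem Statement}\label{sec:form}

We consider $N\geq2$ agents
\begin{align}\label{sys}
\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\quad i\in\N=\{1,\dots,N\}
\end{align}
with $x_i\in\R^{n_i}$, scalar inputs and outputs, and fixed initial states. Agent $i$ has a private cost $f_i$. We call $(f_1,\dots,f_N)$ a profile and denote the minimizer of $\sum_if_i$ by $y^*$. The agents communicate over a digraph $\G$. Fix $0<\underline h<\bar h$, $\Lambda>0$, and integers $r,m\geq1$.

\begin{ass}\label{a1}
Each $f_i$ is of class $C^{r+1}$, satisfies $\underline h\leq\nabla^2f_i\leq\bar h$, and has its minimizer in $[-1,1]$. If $r\geq2$, then also $\|f_i^{(r+1)}\|_\infty\leq\Lambda$.
\end{ass}
\begin{ass}\label{a2}
$\G$ is strongly connected.
\end{ass}
\begin{ass}\label{a3}
Each system \eqref{sys} is minimal and has no transmission zero at the origin.
\end{ass}

For $r=1$ these are the assumptions of \cite{tang}, with a normalization of the minimizers and without weight balance. Assumption \ref{a3} yields $X_i,U_i$ with $A_iX_i+B_iU_i=0$ and $C_iX_i=1$.

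An \emph{event} consists of a time, a sender, and a message in $\R^m$. The sender and its out-neighbors see it at once. The \emph{record} $R$ of an agent is the ordered list of events it has seen. A \emph{controller} gives agent $i$ a trigger $\psi_i(R,t,f_i)\in\R$, a message map $\phi_i(R,t,f_i)\in\R^m$, and an input law. The input law is any deterministic causal rule based on the agent's record, cost, and state for which \eqref{sys} has a solution. In particular, it may be event-triggered. The graph and all constants may be used in the design.

An agent is \emph{armed} if its trigger has been nonnegative at some moment since its last broadcast (or since the start), the present included. Here the trigger is evaluated with each record on the closed time interval during which that record is held. An \emph{execution} of duration $T$ is a list of events with nondecreasing times in $[0,T]$ that obeys two rules.
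\begin{itemize}
\item[E1)] Each sender is armed and sends the current value of $\phi_i$.
\item[E2)] At each time in $[0,T)$ without an event, all triggers are nonpositive.
\end{itemize}
If a trigger becomes positive as soon as it reaches zero, these rules give the usual first hitting time. If it only touches zero, the event may occur at any later time until the threshold is exceeded.

A controller is \emph{Zeno-free} if no profile admits an execution with infinitely many events in bounded time. It is \emph{regular} if, for each fixed $R$, the trigger is continuous in $(t,f_i)$ and the message is continuous in $f_i$. We ask for continuity only among $C^\infty$ costs, under locally uniform convergence of all derivatives. The dependence on $R$ is arbitrary.

A controller has \emph{accuracy $\eps$ at time $T$} if $\max_i|y_i(T)-y^*|\leq\eps$ for every profile satisfying Assumption \ref{a1} and every execution of duration $T$. Fix $T>0$. Let $k_{\rm tot}(\eps)$ be the least $k$ such that some Zeno-free regular controller has this accuracy and never produces more than $k$ events in $[0,T]$. Define $k_{\max}(\eps)$ in the same way with at most $k$ broadcasts per agent. Our problem is to determine these numbers.

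\section{Main Result}\label{sec:main}

We first introduce the graph constant and construct the controllers. We then state the theorem and show that no regular controller does substantially better.

Consider a table of integers $\lambda_{ij}$ whose off-diagonal entries are initially zero. The \emph{level} $\lambda_i$ of agent $i$ and the diagonal entries are always given by
\begin{align}\label{level}
\lambda_i=\min_{j\neq i}\lambda_{ij},\qquad \lambda_{ii}=\lambda_i+1.
\end{align}
When agent $i$ broadcasts, each out-neighbor $i'$ replaces $\lambda_{i'j}$ by $\max\{\lambda_{i'j},\lambda_{ij}\}$ for all $j\neq i'$. Thus an agent reaches level $L+1$ once it has heard, possibly through relays, that every other agent has reached level $L$. Let $K(L)$ be the length of a shortest sequence of senders after which some agent has level at least $L$.

\begin{lem}\label{lem:nu}
Under Assumption \ref{a2}, the limit $\nu(\G)=\lim_{L\to\infty}K(L)/L$ exists and $K(L)\leq\nu(\G)L$. Moreover, $K(1)=N-1\leq\nu(\G)\leq2(N-1)$.
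\end{lem}

The upper layer of our controllers is one of two signal generators. Both broadcast at distinct prescribed times.

The first generator performs \emph{sweeps}. The agents share an interval containing $y^*$, initially $[-1,1]$, and divide it by $m$ points into equal parts. Along a spanning tree directed toward agent 1, each agent broadcasts the sums of the gradients of its subtree at these points. Agent 1 broadcasts the totals, which are relayed along a spanning tree directed away from it. Their signs identify a part containing $y^*$, and its midpoint is the new estimate $z_i$. Each agent broadcasts at most twice per sweep. After $L$ sweeps,
\begin{align}\label{sweep}
|z_i-y^*|\leq(m+1)^{-L}.
\end{align}

The second generator requires $r\geq2$ and $m\geq Nr$. Put $\beta=\max\{1,N\Lambda/\underline h\}$. A fixed number of sweeps gives a common interval $J\ni y^*$ of half-length at most $1/(4\beta)$. The agents then follow a prescribed sequence of senders and keep the table \eqref{level}. Agent $i$ stores a polynomial $P_{ij}$ whenever $\lambda_{ij}\geq1$. At level zero, $z_i$ is the midpoint of $J$. At higher levels,
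\begin{align}\label{gen}
z_i=\arg\min_{s\in J}\Big\{f_i(s)+\sum_{j\neq i}\int_0^sP_{ij}(\xi)\,{\rm d}\xi\Big\}.
\end{align}
The polynomial $P_{ii}$ is the Taylor polynomial of $\nabla f_i$ at $z_i$ of degree $r-1$. A sender broadcasts all its polynomials. A receiver copies the one for agent $j$ whenever its off-diagonal entry for $j$ increases.

\begin{lem}\label{lem:gen}
Under Assumptions \ref{a1} and \ref{a2}, both generators have regular triggers and message maps, and the second satisfies $|z_i-y^*|\leq4^{-r^{\lambda_i}}$.
\end{lem}

For the lower layer, choose a small sampling period $\theta_i$. The sampled version $(\hat A_i,\hat B_i)$ of $(A_i,B_i)$ is then controllable, so some $F_i$ makes $\hat A_i+\hat B_iF_i$ nilpotent. At each sampling time, set and hold
\begin{align}\label{ctr}
u_i=F_i(x_i-X_iz_i)+U_iz_i.
\end{align}
If $z_i$ is constant, then $x_i=X_iz_i$ and $y_i=z_i$ after $n_i$ periods.

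With $\Gamma=576N(m+1)(\bar h+\underline h)/(\bar h-\underline h)$, our main theorem reads as follows.

\begin{thm}\label{thm}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $T>0$.
\begin{itemize}
\item[a)] If $r=1$, then for all $0<\eps<1$,
\[
\frac{\ln(1/\eps)}{2\ln\Gamma}-1\leq k_{\max}(\eps)\leq2\Big\lceil\frac{\ln(1/\eps)}{\ln(m+1)}\Big\rceil.
\]
\item[b)] If $r\geq2$ and $m\geq Nr$, then as $\eps\to0$,
\[
k_{\rm tot}(\eps)=(\nu(\G)+o(1))\log_r\ln(1/\eps).
\]
The lower bound holds for every fixed $m$.
\item[c)] For every Zeno-free regular controller, there are a $C^\infty$ profile satisfying Assumption \ref{a1} and an execution with $y_1(T)\neq y^*$. If $N\geq3$, there are such a profile and an execution on $[0,\infty)$ with $y_3(t)\neq y^*$ for all $t=1,2,\dots$.
\end{itemize}
The upper bounds are attained with prescribed broadcast times and at most $n_i+1$ input updates by agent $i$.
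\end{thm}

The lower bounds use the following costs. Fix a set $\mathcal S\supset\{1,2\}$ of $n$ \emph{active} agents and integers $M\geq3$, $D\geq0$. Let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$, with $\|\chi'\|_\infty\leq3$. Put $h=(\underline h+\bar h)/2$ and $\gamma=(\bar h-\underline h)/(6Nh)$. If $r\geq2$, decrease $\gamma$ so that $Nh\gamma\|\chi^{(r)}\|_\infty\leq\Lambda$. Define $\ell_0=1$ and
\begin{align}\label{scales}
\ell_{l+1}=\frac{a_l}{2M},\qquad
a_l=\begin{cases}\gamma\ell_l^{\,r},&l<D,\\ \gamma\ell_l^{\,r+l},&l\geq D.\end{cases}
\end{align}

Let $\V$ be the infinite rooted tree in which each node has children numbered $0,\dots,n(M-1)$. Write $|v|$ for the depth of $v$ and $\V_v$ for the subtree rooted at $v$. Each node has a center $s_v$. The root has center $0$, and child $c$ of $v$ has center $s_v+a_{|v|}c/M$. Let $I_v$ be the open interval with center $s_v$ and radius $\ell_{|v|}$. The intervals of the children of $v$ are disjoint. Their closures lie in the middle half of $I_v$, since $na_l\leq\ell_l/3$.

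Each passive agent gets the cost $hs^2/2$. Each active agent gets a parameter $\vartheta_i$ in the compact metrizable space $\T=(\R/2\pi\mathbb Z)^{\V}$, and the cost with $f_i(0)=0$ and
\begin{align}\label{hard}
\nabla f_i(s)=hs-Nh\sum_{v\in\V}a_{|v|}\cos(\vartheta_{i,v})\,\chi\Big(\frac{s-s_v}{\ell_{|v|}}\Big).
\end{align}
Since $\sum_la_l\ell_l^{-q}<\infty$ for every $q$, this cost is $C^\infty$ and depends continuously on $\vartheta_i$ with all its derivatives. At each point, at most one term of the series has a nonzero derivative of positive order. Hence $|\nabla^2f_i-h|\leq3Nh\gamma\leq(\bar h-\underline h)/2$, and $\|f_i^{(r+1)}\|_\infty\leq\Lambda$ if $r\geq2$. Also $\nabla f_i(\pm1)=\pm h$. Thus Assumption \ref{a1} holds.

We say that agent $i$ has \emph{digit} $p\in\{0,\dots,M-1\}$ at $v$ if $\vartheta_{i,v}=\arccos(p/M)$. A profile \emph{leads to} $v$ if, at each proper ancestor of $v$, the active agents have digits whose sum is the number of the child toward $v$. In that case only the ancestors contribute to \eqref{hard} at the endpoints of $I_v$, and $\sum_i\nabla f_i(s_v\pm\ell_{|v|})=\pm Nh\ell_{|v|}$. Therefore
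\begin{align}\label{inside}
y^*\in I_v\quad\text{for every profile leading to }v.
\end{align}

Let $\omega_v\in H^1(\T)$ be the pullback of the generator of the $v$-th circle. For finite $W\subset\V$, let $\omega_W$ be the cup product of the $\omega_v$, $v\in W$, with $\omega_\emptyset=1$. A compact set $Z\subset\T$ is \emph{full on} $V\subset\V$ if $\omega_W$ is nonzero on every open set containing $Z$, for every finite $W\subset V$. A full set is nonempty. Restriction to finite subtori shows that $\T$ is full on $\V$.

\begin{lem}\label{lem:top}
Let $Z$ be full on $V$.
\begin{itemize}
\item[a)] For $v\in V$ and any angle $\alpha$, the set $\{\vartheta\in Z\mid\vartheta_v=\alpha\}$ is full on $V\setminus\{v\}$.
\item[b)] If $V_0,\dots,V_q\subset V$ are disjoint and $\phi\colon Z\to\R^q$ is continuous, then some fiber of $\phi$ is full on some $V_c$.
\item[c)] Let $V_0,V_1\subset V$ be disjoint and $\Sigma\subset[0,\infty]$ be closed. Let $\sigma^-\leq\sigma^+$ map $Z$ to $\Sigma$ and be lower and upper semicontinuous, respectively. Then for some $\sigma\in\Sigma$, the set $\{\vartheta\in Z\mid\sigma^-(\vartheta)\leq\sigma\leq\sigma^+(\vartheta)\}$ is full on $V_0$ or on $V_1$.
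\end{itemize}
\end{lem}

A \emph{position} at $v$ consists of compact sets $Z_i$, $i\in\mathcal S$, each full on $\V_v$, and one finite execution. We require that every profile from $\prod_iZ_i$ leads to $v$ and admits this execution. The sets $Z_i=\T$ and the empty execution of duration zero form a position at the root. The next lemma is the key step.

\begin{lem}\label{lem:stage}
Fix a Zeno-free regular controller and one of the following settings:
\begin{itemize}
\item[A)] $\mathcal S=\N$, $L\geq1$, and $k_0=K(L)$;
\item[B)] $\mathcal S=\{1,2\}$ and $L=k_0=1$.
\end{itemize}
Let $G=2\cdot4^n(n+1)(m+1)$ and $M=G^{k_0}$. For any $T$, a position of depth $l$ and duration at most $T$ can be continued, by shrinking its sets and extending its execution within $[0,T]$, to a position of depth $l+L$ such that either
\begin{itemize}
\item[i)] the active agents have made $k_0$ further broadcasts, or
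\item[ii)] the duration is $T$.
\end{itemize}
\end{lem}

{\it Proof of Theorem \ref{thm}}: We begin with the upper bounds. Schedule all broadcasts before $T/2$, keep $u_i=0$ until then, and apply \eqref{ctr} afterwards with $n_i\theta_i\leq T/2$. This takes at most $n_i+1$ updates and gives $y_i(T)=z_i$. The upper bound in a) now follows from \eqref{sweep}. For b), let $L=\lceil\log_r\ln(1/\eps)\rceil$ and run the second generator along a shortest sequence reaching level $L$. By Lemma \ref{lem:gen}, some agent then knows $y^*$ within $\eps$, and $N-1$ more broadcasts deliver its estimate to all. By Lemma \ref{lem:nu}, the total is at most $\nu(\G)L+O(1)$.

For the lower bounds, consider a position at $v$ of duration $T$. Give agent 2 the digit $0$ or $2$ at $v$, and all other active agents the digit $0$. By Lemma \ref{lem:top}a), this produces positions at the children $0$ and $2$ of $v$. Pick a profile from each with the same $f_1$. They share the execution, so they give the same $y_1(T)$. By \eqref{inside}, their minimizers are more than $2\ell_{|v|+1}$ apart. Hence one of them satisfies
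\begin{align}\label{error}
|y_1(T)-y^*|>\ell_{|v|+1}.
\end{align}

Suppose a controller has accuracy $\eps$ at time $T$, and the active agents together never broadcast more than $k$ times in $[0,T]$. Take $D=L(\lfloor k/k_0\rfloor+1)+1$ and apply Lemma \ref{lem:stage} repeatedly from the root. Alternative i) occurs at most $\lfloor k/k_0\rfloor$ times, so ii) occurs at a depth below $D$. Then \eqref{error} gives $\eps>\ell_D$.

For a), use setting B with $k=2k_{\max}(\eps)$. Here $M=96(m+1)$, $2M/\gamma=\Gamma$, and $D=k+2$. Thus $\eps>\Gamma^{-k-2}$, which is the claimed bound.

For b), use setting A. By \eqref{scales}, $\ln(1/\ell_D)\leq r^D\ln(2M/\gamma)$. Solving $\eps>\ell_D$ for $k$ gives
\begin{align}\label{lower}
k_{\rm tot}(\eps)\geq\frac{K(L)}{L}\log_r\ln(1/\eps)-c_L,
\end{align}
where $c_L$ does not depend on $\eps$. Let $\eps\to0$ and then $L\to\infty$.

For c), use setting B with $D=0$. If alternative i) occurred forever, the nested compact sets would have a common profile. It would admit infinitely many events in $[0,T]$, which is excluded. So ii) occurs, and \eqref{error} proves the first claim. If $N\geq3$, agent 3 is passive, and $y_3(T)$ is the same for all profiles of the resulting position. Move to one of the children $0$ and $2$ whose interval does not contain $y_3(T)$. Do this successively for $T=1,2,\dots$. A profile common to all the positions admits the union of their executions, and \eqref{inside} proves the second claim. {\hfill\IEEEQEDhere}

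\begin{rem}
The controller of \cite{tang} is regular with $m=2$. Its message is the state of a local Lipschitz differential equation driven by $\nabla f_i$ and the record. Its communication trigger is the norm of the sampling error minus a threshold. The convergence argument for that generator uses only E2), and the inter-event bound uses in addition only E1). Quantized versions of continuous messages are also covered, since a receiver may process its record arbitrarily.
\end{rem}

\begin{rem}
The permission to postpone an event cannot simply be dropped. Suppose events had to occur at the first zero of the trigger, and let $N=2$. The admissible gradients have a compact convex closure in $C[-1,1]$, which is therefore the image of a continuous curve $g_t$, $t\in[0,1]$. The continuous trigger $-\|g_t-\nabla f_1\|_\infty$ would reveal $\nabla f_1$ on $[-1,1]$ through one event time, and agent 2 could answer with $y^*$. This scheme relies on an exact tangency. For triggers that cross zero strictly, the two conventions agree.
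\end{rem}

The generator in \cite{tang} can be tuned to any exponential rate. The first corollary shows what any such speedup must cost in inter-event time.

\begin{cor}\label{cor:rate}
Let Assumptions \ref{a1}--\ref{a3} hold with $r=1$. Consider regular controllers under which the broadcasts of each agent are always at least $\tau>0$ apart. Let $\eta^*$ be the supremum of the rates $\eta$ for which one of them ensures $\max_i|y_i(t)-y^*|\leq ce^{-\eta t}$, with one constant $c$ for all profiles and executions. Then
\[
\tfrac12\ln(m+1)\leq\eta^*\tau\leq2\ln\Gamma.
\]
\end{cor}
\begin{IEEEproof}
Agents 1 and 2 together broadcast at most $2T/\tau+2$ times in $[0,T]$. The proof of a) gives $ce^{-\eta T}>\Gamma^{-2T/\tau-4}$, and we let $T\to\infty$. Conversely, perform each sweep in two short bursts, with a pause $\tau$ after each burst. By \eqref{sweep}, $z_i$ can be made to converge at any rate below $\ln(m+1)/(2\tau)$. Under \eqref{ctr}, the samples of $\bar x_i=x_i-X_iy^*$ obey
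\[
\bar x_i^+=(\hat A_i+\hat B_iF_i)\bar x_i+\hat B_i(U_i-F_iX_i)(z_i-y^*).
\]
By nilpotency, $y_i$ converges at the same rate as $z_i$.
\end{IEEEproof}

On some graphs, part b) holds with shorter messages and a bounded remainder. For $r=2$, two numbers per event suffice, as many as are sent in \cite{tang}.

\begin{cor}\label{cor:ham}
Let Assumptions \ref{a1}--\ref{a3} hold with $m\geq r\geq2$. If $\G$ has a directed Hamiltonian cycle, then $k_{\rm tot}(\eps)=(N-1)\log_r\ln(1/\eps)+O(1)$ as $\eps\to0$.
\end{cor}
\begin{IEEEproof}
The lower bound is \eqref{lower} with $L=1$. For the upper bound, run the second generator in cyclic order, using only the edges of the cycle. By induction, after $j$ broadcasts the next sender has level $\lfloor j/(N-1)\rfloor$. It suffices to send the sum of the stored polynomials, which has $r$ coefficients. The receiver obtains the sum needed in \eqref{gen} by subtracting its own previous contribution, which its record determines.
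\end{IEEEproof}

\section{Example}\label{sec:ex}

We compute $\nu$ for the four-agent digraph simulated in \cite{tang}. Its edges are $1\to2$, $2\to3$, $3\to1$, $3\to4$, and $4\to3$.

Consider the senders $1,2,3$, then $4,3,1$, then $2,3,4,3$. After the first block, row 4 of the table is $(1,1,1,2)$. After the second, row 2 is $(2,3,2,2)$. After the third, row 1 is $(4,3,3,3)$, which is its initial value plus three. When the sequence is repeated, this row reaches each other agent before that agent broadcasts. Every ten events thus add three levels, and $\nu\leq10/3$.

Conversely, a single agent is the first to reach each level $L\geq1$. Indeed, only agent 3 has two out-neighbors, and it is their only in-neighbor. If both reach level $L$, then agent 3 already had that level. For any agent to reach level $L+1$, the other three must broadcast while at level $L$. Suppose these are the only three events. Then each later sender is an out-neighbor of an earlier one, and the fourth agent hears the last. This leaves the orders $1,2,3$ and $4,3,1$ and $3,4,1$. The last order fails, since the entry of agent 4 does not reach agent 2. So a step of three events passes the lead from 1 to 4 or from 4 to 2, and three such steps cannot be consecutive.

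Therefore $\nu=10/3$. With $r=2$ and $m\geq8$, this network needs $(\frac{10}{3}+o(1))\log_2\ln(1/\eps)$ events, and the periodic order above attains this number.

\section{Conclusion}\label{sec:con}

We have bounded the number of events that deterministic regular controllers need for scalar optimal output consensus. Under curvature bounds alone, a uniform positive inter-event time limits worst-case convergence to an exponential rate. With one more derivative bound and long enough messages, a fixed schedule is optimal to leading order on every strongly connected digraph. Exact convergence in a prescribed time is incompatible with Zeno-freeness. These are worst-case statements and do not exclude savings on particular costs. For $r=1$, the leading constant and its exact dependence on $N$ remain open.

\appendix

\subsection{Proof of Lemma \ref{lem:nu}}

Entries of the table never decrease, and each nonzero off-diagonal entry is a copy of an earlier diagonal entry in its column. In particular, $\lambda_{ij}\leq\lambda_{jj}$. When level $L$ is first reached, all off-diagonal entries are therefore at most $L$, so the table is at most the initial table plus $L$. The update is monotone and commutes with adding a constant to all entries. Hence $K(L+L')\geq K(L)+K(L')$, and Fekete's lemma gives $\lim K(L)/L=\sup K(L)/L$.

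An agent reaches level one only after all others have broadcast. A pass along a spanning tree directed toward it achieves this, so $K(1)=N-1$. A subsequent pass along a tree directed away from it takes at most $N-1$ broadcasts. The two passes raise the smallest level by at least one, so $K(L)\leq2(N-1)L$.

\subsection{Proof of Lemma \ref{lem:gen}}

Each $P_{ij}$ is a Taylor polynomial of $\nabla f_j$ at a point $\zeta_{ij}\in J$ that agent $j$ computed at level $\lambda_{ij}-1$. On $J$ we have $|P_{ij}'-\nabla^2f_j|\leq\Lambda(2\beta)^{1-r}\leq\underline h$, so $P_{ij}$ is nondecreasing there. Thus $Q=\nabla f_i+\sum_{j\neq i}P_{ij}$ has slope at least $\underline h$ on $J$. Optimality in \eqref{gen} gives $Q(z_i)(z_i-y^*)\leq0$, and hence
\[
\underline h|z_i-y^*|\leq|Q(y^*)|\leq\Lambda\sum_{j\neq i}|\zeta_{ij}-y^*|^r.
\]
Since $\beta\geq1$ and $r\geq2$, it follows that
\[
\beta|z_i-y^*|\leq\max_{j\neq i}(\beta|\zeta_{ij}-y^*|)^r.
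\]
At level zero, $\beta|z_i-y^*|\leq1/4$. Induction over the events gives $\beta|z_i-y^*|\leq4^{-r^{\lambda_i}}$.

For regularity, take $\psi_i=t-s$, where $s$ is the agent's next scheduled time, or $\psi_i=-1$ if there is none. The shared intervals and the polynomials $P_{ij}$, $j\neq i$, are functions of the record. Gradient values, the minimizer of the strongly convex problem \eqref{gen}, and the Taylor coefficients at that minimizer are continuous in $f_i$. On records that violate the schedule or contain a polynomial that is not nondecreasing on $J$, set the message to zero. Such records never occur.

\subsection{Proof of Lemma \ref{lem:top}}

We use a standard property of cup products \cite[Sec.~3.2]{hatcher}: if finitely many classes vanish on respective open sets, then their product vanishes on the union of these sets.

a) Suppose $\omega_W$, with $W\subset V\setminus\{v\}$, vanishes on an open set containing the slice. The class $\omega_v$ vanishes on $\{\vartheta_v\neq\alpha\}$. These two open sets cover $Z$, so $\omega_{W\cup\{v\}}$ vanishes near $Z$, a contradiction.

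b) Extend $\phi$ continuously to $\T$ and suppose the claim fails. For each $z\in\phi(Z)$, there are an open set $O_z\supset Z\cap\phi^{-1}(z)$ and finite sets $W_{c,z}\subset V_c$ such that every $\omega_{W_{c,z}}$ vanishes on $O_z$. The set $B_z=\R^q\setminus\phi(Z\setminus O_z)$ is an open neighborhood of $z$. Select finitely many $B_z$ covering $\phi(Z)$, and let $W_c$ be the union of the corresponding $W_{c,z}$. Then $\omega_{W_c}$ vanishes on each selected $O_z$.

Choose $\rho>0$ so that each cube $Q$ of side $\rho$ meeting $\phi(Z)$ lies in a selected set $B_{z(Q)}$. For $c=0,\dots,q$, consider the open cubes of the grid $\rho\mathbb Z^q$ shifted by $\rho c/(q+1)$ in every coordinate. Let $O^c$ be the union of the sets $\phi^{-1}(Q)\cap O_{z(Q)}$ over those cubes that meet $\phi(Z)$. This is a disjoint union of open sets, so $\omega_{W_c}$ vanishes on $O^c$.

Each of the $q$ coordinates of a point lies on a wall of at most one grid. Hence every point is inside a cube of one of the $q+1$ grids, and the $O^c$ cover $Z$. The $W_c$ are disjoint, so $\omega_{W_0\cup\dots\cup W_q}$ vanishes near $Z$, a contradiction.

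c) Identify $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism. Take a partition of unity on $Z$ subordinate to balls of radius $1/j$. Use it to average the values of $\sigma^-$ at their centers, obtaining a continuous function $\phi_j$. By b), along a subsequence there are fibers $\phi_j^{-1}(z_j)$ that are full on the same $V_c$, with $z_j\to\sigma$.

By semicontinuity and $\sigma^-\leq\sigma^+$, every limit of points from these fibers lies in the compact set $Z_\sigma=\{\sigma^-\leq\sigma\leq\sigma^+\}$. So each open set containing $Z_\sigma$ contains one of these fibers, and $Z_\sigma$ is full on $V_c$. Finally, replace $\sigma$ by the least element of $\Sigma$ that is at least $\sigma$. Since $\sigma^+$ takes values in $\Sigma$, this element exists and the set $Z_\sigma$ can only grow.

\subsection{Proof of Lemma \ref{lem:stage}}

We treat setting A in four steps and then adapt the argument to setting B. Let the given position be at $v_0$ and have duration $t_0$.

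\emph{Step 1: Plans.} Suppose agent $i$ holds the record $R$. Let $s$ be the later of $t_0$ and the last time in $R$. Let $\sigma^-$ be the first time in $[s,T]$ at which the agent is armed if $R$ does not change, or $\infty$ if there is none. Put
\[
\sigma^+=\inf\{t\in[s,T)\mid\psi_i(R,t,f_i)>0\}.
\]
Being armed at $t$ means that a maximum of the trigger over finitely many compact intervals, determined by $R$ and $t$, is nonnegative. Regularity therefore makes $\sigma^-$ lower and $\sigma^+$ upper semicontinuous in $\vartheta_i$, and $\sigma^-\leq\sigma^+$. A \emph{plan} is a value $\sigma\in\Sigma=[s,T]\cup\{\infty\}$ with $\sigma^-\leq\sigma\leq\sigma^+$. While its record is unchanged, E1) and E2) allow the agent to stay silent until $\min\{\sigma,T\}$, and to broadcast at $\sigma$ if $\sigma$ is finite.

\emph{Step 2: Invariants.} Consider all arrays of digits $\mathbf p=(p_{j,q})$, where $j\in\mathcal S$ and $1\leq q\leq L$. An array determines a path in which $v_q(\mathbf p)$ is child number $\sum_jp_{j,q}$ of $v_{q-1}(\mathbf p)$.

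We maintain a set of \emph{live} arrays and one sequence of new senders with its table \eqref{level}. Its \emph{density} is the fraction of arrays that are live. For each live $\mathbf p$, we maintain compact sets $Z_i(\mathbf p)\subset Z_i$ and an extension of the given execution with these senders. The \emph{view} of agent $i$ is
\[
\pi_i(\mathbf p)=(p_{j,q}\mid j\in\mathcal S,\ q\leq\lambda_{ij}).
\]
We use the table only after fewer than $K(L)$ new events, so $\lambda_i+1\leq L$. The following properties are preserved.
\begin{itemize}
\item[I1)] Every profile from $\prod_iZ_i(\mathbf p)$ admits the execution attached to $\mathbf p$.
\item[I2)] Among live arrays, the record of agent $i$, the set $Z_i(\mathbf p)$, and any plan chosen for it depend only on $\pi_i(\mathbf p)$.
\item[I3)] On $Z_i(\mathbf p)$, agent $i$ has digit $p_{i,q}$ at $v_{q-1}(\mathbf p)$ for all $q\leq\lambda_i+1$.
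\item[I4)] $Z_i(\mathbf p)$ is full on the union of the subtrees rooted at $v_{\lambda_i+1}(\mathbf p')$, over all live $\mathbf p'$ with $\pi_i(\mathbf p')=\pi_i(\mathbf p)$.
\end{itemize}
Initially all arrays are live, and $Z_i(\mathbf p)$ is the part of $Z_i$ with digit $p_{i,1}$ at $v_0$. Lemma \ref{lem:top}a) gives I4).

The view of agent $i$ determines $v_{\lambda_i}$. However, by \eqref{level} it omits $p_{j,\lambda_i+1}$ for some $j\neq i$, and changing this digit changes $v_{\lambda_i+1}$. This proves the following fact.
\begin{itemize}
\item[($*$)] Among all arrays with a given view $\pi_i$, a fraction at most $1/M$ has any given value of $v_{\lambda_i+1}$.
\end{itemize}

\emph{Step 3: Fixing a plan or a message.} Fix $i$, and let $b=2$ for a plan and $b=m+1$ for a message. We treat each view of agent $i$ separately. Suppose $S$ arrays have this view, of which $S'$ are live. Weight each child of $v_{\lambda_i}$ by the number of these live arrays whose paths pass through it. By ($*$), each weight is at most $S/M$.

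Distribute the children of positive weight into $b$ groups, always adding to the lightest group. The group weights then differ by at most $S/M$, so each is at least $S'/b-S/M$. The subtrees of the groups form $b$ disjoint coordinate sets. By I4) and Lemma \ref{lem:top}c) or b), some compact subset of $Z_i(\mathbf p)$ has a common plan or a common message and is full on one of these sets. Replace $Z_i(\mathbf p)$ by this subset, and keep only the live arrays of that group.

This operation preserves I1)--I4). Summing over the views, a density at least $\delta$ becomes a density at least $\delta/b-1/M$. The latter is at least $\delta/(2b)$ whenever $\delta/(2b)\geq1/M$.

\emph{Step 4: Producing events.} We perform up to $k_0$ rounds. In each round, first use Step 3 to fix a plan for every agent that has none for its current record. Then sort the live arrays into $n+1$ classes. In one class all plans are infinite. In class $i$, agent $i$ has the earliest finite plan, with ties broken by index. Keep a largest class.

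If all plans are infinite, extend the executions silently to time $T$ and stop. This is alternative ii).

Otherwise, let $i$ be the selected agent. Use Step 3 to fix its message at its planned time, and append this event to each live execution. No plan is earlier, so Step 1 shows that I1) is preserved and that event times remain nondecreasing. If this is the $k_0$-th event, stop without updating the table. This is alternative i).

If we have not stopped, update the table. The time and message of the new event depend only on $\pi_i$. For a receiver $i'$, the new view contains both its old view and $\pi_i$, by the update rule and $\lambda_{ii'}\leq\lambda_{i'i'}$. Hence I2) is preserved. If the receiver's level is unchanged, I3) and I4) persist. If it rises from $\lambda$ to $\lambda'$, note that $Z_{i'}(\mathbf p)$ is full on the subtree at $v_{\lambda+1}(\mathbf p)$. Prescribe its digits at $v_{\lambda+1},\dots,v_{\lambda'}$ according to $\mathbf p$. These nodes and digits are determined by the new view, and Lemma \ref{lem:top}a) restores I3) and I4). Agents that do not see the event keep their plans.

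A round divides our lower bound on the density by at most $4^n(n+1)\cdot2(m+1)=G$. That bound thus stays at least $G^{-k_0}=1/M$. This justifies every use of Step 3 and leaves a live array $\mathbf p$ when we stop. For each $i$, prescribe the remaining digits at $v_{\lambda_i+1},\dots,v_{L-1}$ according to $\mathbf p$. By I1), I3), I4), and Lemma \ref{lem:top}a), the result is a position at $v_L(\mathbf p)$.

\emph{Setting B.} Here there is only one round, with the initial table on $\{1,2\}$. We need only modify Step 1 to account for the passive agents.

Continue the given execution as if agents 1 and 2 stayed silent. Let a passive agent broadcast whenever its trigger is nonnegative, with ties broken by index, up to time $T$. This gives a finite or infinite list of events at times $t_1\leq t_2\leq\cdots$, independent of the active costs. If the list is finite, append $T$ to its times.

A \emph{moment} is a pair $(j,t)$ with $t_j\leq t\leq t_{j+1}$, meaning time $t$ after $j$ of these events. Encode it by $j+t$. This coding preserves order, and the codes together with $\infty$ form a closed set $\Sigma$. For an active agent, let $\sigma^-$ be the first moment at which it is armed. Let $\sigma^+$ be the infimum of the moments $(j,t)$ with $t<t_{j+1}$ at which its trigger is positive. Only finitely many records precede any finite code, so the semicontinuity and the meaning of a plan are as in Step 1.

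Steps 2--4 now apply, with the passive events up to the selected moment included in the execution. If both plans are infinite, the entire list is an execution for some profile. It is then finite by Zeno-freeness, and alternative ii) holds. This completes the proof.

\end{document}
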